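\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\def\qed{\ \hfill$\square$\par\smallskip}
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\bF{{\mathbf{F}}}
\def\one{{\mathbf{1}}}
\def\cR{{\cal R}}
\def\cC{{\cal C}}
\def\Opt{{\rm Opt}}
\def\Cost{{\rm Cost}}
\def\Conv{{\rm Conv}}
\def\KL{{\rm KL}}

\title{Optimality of Constant Depth Decision Rules for multistage optimization under uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the accuracy of the {\em Constant Depth Decision Rules} (CDDRs) of Guigues, Juditsky and Nemirovski, and show that in high dimension they have optimal worst-case complexity. We consider $N$-stage linear problems with $d$ outcomes per stage and $m$ constraints linking consecutive stages, under no recourse assumption. A policy has accuracy $\epsilon$ if its cost per stage is within $\epsilon$ of optimal and, on every trajectory, it violates each linking constraint by at most $\epsilon$ times the range of its state term. We prove that the worst-case accuracy of depth $\mu$ is exactly $1/\mu$. For fixed $\epsilon$ with $1/\mu<\epsilon<1/(\mu-1)$, a CDDR of accuracy $\epsilon$ is obtained from $O(Nd^\mu\ln(md))$ single-stage linear programs, and every method based on single-stage problems needs $\Omega(Nd^\mu)$ of them. Under the Strong Exponential Time Hypothesis, no algorithm of any kind improves the exponent $\mu$. For all $m\geq4$, $d$ and $\epsilon$, we find the complexity up to an absolute constant in the exponent. It is attained by a combination of CDDRs with coarse Dynamic Programming.
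\par We also find the rate of convergence of CDDRs under interstage dependent disturbances, and show that the rate $1/\mu$ is exact already for hydro-thermal planning with one reservoir.
\end{abstract}

\section{Introduction}
The classical methods for multistage optimization under uncertainty are exponential in the horizon or in the dimension. Scenario tree methods have complexity exponential in the number $N$ of stages \cite{SN,LZ}. Dynamic Programming and Stochastic Dual Dynamic Programming (SDDP) \cite{PP} can be polynomial in $N$, but are in general exponential in the dimension of the state \cite{Lan,ZS,Lec}. Dimension-free bounds are known under additional assumptions, for instance for discounted problems \cite{KMN} and strongly convex problems \cite{BG}. Zhang and Jaillet \cite{ZJ} reach accuracy $\epsilon$ per stage with $Ne^{O(1/\epsilon^2)}$ gradient evaluations when stages are coupled through the objective or through penalties. These dimension-free results do not address constraints which must hold on every trajectory in the absence of Relatively Complete Recourse (RCR).

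Decision rules \cite{BGGN} handle such constraints directly, but guarantees against unrestricted policies are known mainly for special structures, such as scalar systems \cite{BIP} and covering constraints \cite{BGo,TWS}. Guigues, Juditsky and Nemirovski \cite{GJN} proposed {\em Constant Depth Decision Rules} (CDDRs), which are sums of functions of $\mu$ consecutive disturbances. They showed that, with $d$ outcomes per stage, the best such rule solves a linear program of size proportional to $d^\mu$. In their experiments the cost approaches that of SDDP as $\mu$ grows. They give no bound on the depth needed, and they name the growth of $d^\mu$ as the main drawback of the approach.

In this paper, we find both the depth needed and the extent to which the factor $d^\mu$ can be avoided. Accuracy is measured as for Dynamic Programming on a grid: constraints linking consecutive stages may be violated by a fraction $\epsilon$ of the range of the state, and the cost may exceed the optimum by $\epsilon$ per stage. We obtain the following results.
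\begin{itemize}
\item Depth $\mu$ always gives accuracy $1/\mu$, whatever the horizon and the dimension, and this value cannot be lowered (Theorem \ref{th:acc}). With $m$ linking constraints, a grid reaches the same accuracy with $\mu^m$ points.
\item In high dimension, for fixed noninteger $1/\epsilon$, the complexity of the multistage problem itself is $Nd^{\lceil1/\epsilon\rceil}$ up to logarithmic factors, and CDDRs attain it. The lower bound is unconditional for all methods built from single-stage problems, SDDP included (Theorem \ref{th:high}). The exponent is optimal among all algorithms under the Strong Exponential Time Hypothesis (Theorem \ref{th:seth}).
\item Depth $\mu$ can be combined with a grid of step $1/q$ so that the two accuracies {\em multiply}, giving $1/(\mu q)$. This method is optimal in every regime (Theorem \ref{th:all}): up to a factor $\ln m$, the complexity is
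$$
N\exp\Big\{\Theta\Big(\ln d+m\ln\Big(1+\frac{\ln d}{m\epsilon}\Big)\Big)\Big\}.
$$
\end{itemize}

Several tools are borrowed. Averaging over shifted partitions is the shifting technique of \cite{HM,Baker}; in control it appears in Averaging Fixed Horizon Control \cite{LLWA}, for known future costs with switching penalties. Errors inversely proportional to the window length are classical for rolling horizons under ergodicity assumptions \cite{HL}. Our decomposition uses multiplicative weights \cite{AHK}. The lower bounds use resisting oracles \cite{NY}, and the protocol of Aaronson and Wigderson \cite{AW} in the manner of distributed PCPs \cite{ARW,KLM}. Earlier lower bounds exponential in the dimension \cite{ZS} concern dual dynamic programming algorithms only.

Section \ref{sec:acc} treats accuracy, including long-range constraints and dependent disturbances. Section \ref{sec:comp} treats complexity. Section \ref{sec:hydro} returns to the hydro-thermal model of \cite{GJN}.

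\section{Fixed memory decision making: accuracy}\label{sec:acc}
\subsection{The problem}
At stage $t=1,...,N$ we observe $\xi_t\in D=\{1,...,d\}$, $d\geq2$, and choose $x_t\in\bR^{n_t}$. We write $\xi_{s:t}=(\xi_s,...,\xi_t)$, omitting nonpositive indices, and $\xi^t=\xi_{1:t}$. A {\sl policy} is a collection of functions $x_t(\xi^t)$. We make three assumptions.
\begin{enumerate}
\item[{\bf A.1.}] A policy is feasible if, for all $\xi^N\in D^N$, it satisfies the {\sl local} and the {\sl linking} constraints
\begin{align}
&x_t(\xi^t)\in X_t(\xi_t),&&1\leq t\leq N,\label{loc}\\
&A_tx_t(\xi^t)+B_tx_{t-1}(\xi^{t-1})\leq b_t(\xi_t)\in\bR^m,&&2\leq t\leq N,\label{link}
\end{align}
where $X_t(a)$, $a\in D$, are polytopes.
\item[{\bf A.2.}] We are given vectors $\ell_t$ and $r_t>0$ such that $\ell_t\leq B_tx\leq\ell_t+r_t$ on every $X_{t-1}(a)$.
\item[{\bf A.3.}] The objective is $\Cost(x)=\cR[\sum_tc_t(x_t(\xi^t))]$, where $c_t$ is affine with values in $[0,1]$ on every $X_t(a)$. Here $\cR$ is either the maximum over trajectories or the expectation under a known law with independent $\xi_t$.
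\end{enumerate}
Assumption {\bf A.2} and the bounds on $c_t$ only fix the units. Any $d$ polytopes can be written as $X_t(a)=\{x:C_tx\leq e_t(a)\}$, by listing all their inequalities and making the irrelevant ones redundant. Thus the uncertainty is in the right-hand sides, as in \cite{GJN}. We denote by $\Opt$ the optimal cost, equal to $+\infty$ for an infeasible problem.

\begin{definition}
A policy is {\sl $\epsilon$-feasible} if, on all trajectories, it satisfies \eqref{loc} and satisfies \eqref{link} with $b_t+\epsilon r_t$ in place of $b_t$. It is an {\sl $\epsilon$-solution} if, in addition, its cost is at most $\Opt+\epsilon N$.
\end{definition}
A {\sl CDDR of depth $\mu$} \cite{GJN} is a policy of the form $x_t(\xi^t)=\sum_{s\leq t}u^t_s(\xi_{s-\mu+1:s})$. We call it {\sl simple} if $x_t$ depends on $\xi_{t-\mu+1:t}$ only.

\paragraph{Preliminaries: windows and shifts.} Given $\mu$, the {\sl windows} are the sets $\{j,...,j+\mu-1\}\cap\{1,...,N\}$, $2-\mu\leq j\leq N$. Those with $j$ in one residue class modulo $\mu$ form a partition of the stages, which we call a {\sl shift}. There are $\mu$ shifts, and exactly one of them separates $t-1$ from $t$. The first and last stages of a window $W$ are denoted by $s$ and $e$.

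\subsection{Processing the problem}
\begin{theorem}\label{th:acc}
{\rm(i)} Every feasible problem has a simple CDDR of depth $\mu$ which is $1/\mu$-feasible and costs at most $\Opt$.
\par{\rm(ii)} For every $\epsilon<1/\mu$, some feasible problem has no $\epsilon$-feasible CDDR of depth $\mu$.
\end{theorem}
{\bf Proof of (i).} Let $x$ be an optimal policy. For a window $W$ and a fictitious past $\eta\in D^{s-1}$, put
$$
C_W(\eta)=\cR\Big[\sum_{t\in W}c_t(x_t(\eta,\xi_{s:t}))\Big],
$$
and let $\eta_W$ minimize $C_W$. For every shift,
\begin{equation}\label{sumW}
\sum_{W}C_W(\eta_W)\leq\Opt.
\end{equation}
Indeed, for the expectation, independence gives $\Opt=\sum_W\bE\,C_W(\xi^{s-1})$. For the maximum, build a trajectory window by window, each time maximizing the cost of $x$ on the current window. Along this trajectory, $x$ pays at least $C_W(\eta_W)$ on each $W$.

To a shift we associate the policy which uses $x_t(\eta_W,\xi_{s:t})$ for $t\in W$. It satisfies \eqref{loc}, and its cost is the left-hand side of \eqref{sumW}. It satisfies \eqref{link} when $t-1$ and $t$ lie in one window. At the first stage of a window, \eqref{link} holds with $x_{s-1}(\eta_W)$ in place of the actual previous decision, so by {\bf A.2} the violation is at most $r_s$.

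Now average these $\mu$ policies. Each linking constraint is violated by at most one of them, so the average is $1/\mu$-feasible. Its cost is at most $\Opt$ by convexity, and its decision at stage $t$ depends on $\xi_{t-\mu+1:t}$ only. \qed

Part (ii) is proved in Section \ref{sec:low}. Under Slater's condition the tolerance can be removed.
\begin{corollary}\label{cor}
Suppose that some policy satisfies \eqref{loc} and satisfies \eqref{link} with $b_t-\theta r_t$ in place of $b_t$, where $\theta>0$. Then for $\mu\geq1/\theta$ there is a feasible simple CDDR of depth $\mu$ with cost at most $\Opt+N/(\theta\mu)$.
\end{corollary}
{\bf Proof.} Mix this policy, with weight $1/(\theta\mu)$, with an optimal one. The mixture is feasible for the right-hand sides $b_t-r_t/\mu$ and costs at most $\Opt+N/(\theta\mu)$. Apply Theorem \ref{th:acc}(i) to this tightened problem. \qed

\subsection{Modifications}\label{sec:mod}
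\paragraph{Long-range constraints.} Replace \eqref{link} with the general constraints $\sum_{\tau\leq t}A^{t\tau}x_\tau\leq b_t(\xi^t)$ of \cite{GJN}. Let the vector $r^{t\tau}$ bound the oscillation of $A^{t\tau}x$ on $\bigcup_aX_\tau(a)$, and let $o^{t\tau}$ bound the change in $b_t$ when $\xi_\tau$ alone changes. In the above proof, stage $\tau<t$ contributes at most $r^{t\tau}+o^{t\tau}$ to the violation at stage $t$. It contributes only for the $\min\{\mu,t-\tau\}$ shifts which separate $\tau$ from $t$. Hence the same rule costs at most $\Opt$ and has violation at most
\begin{equation}\label{long}
\sum_{\tau<t}\min\Big\{1,\frac{t-\tau}{\mu}\Big\}\,(r^{t\tau}+o^{t\tau}).
\end{equation}

\paragraph{Dependent disturbances.} We use the standard inequality for exponential weights (cf.\ \cite{AHK}). Let $\pi_1$ and $Q$ be distributions on a finite set, let $f_1,...,f_T$ take values in $[0,1]$, and let $\pi_{j+1}\propto\pi_j\exp(-\gamma f_j)$ with $\gamma>0$. Then
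\begin{equation}\label{hedge}
\sum_{j=1}^T\bE_{\pi_j}f_j\leq\sum_{j=1}^T\bE_Qf_j+\frac{\KL(Q\|\pi_1)}{\gamma}+\frac{\gamma T}{8}.
\end{equation}
To see this, bound $\ln\bE_{\pi_1}\exp(-\gamma\sum_jf_j)$ from above by Hoeffding's lemma, one step at a time, and from below by Jensen's inequality.

Now let $\cR$ be the expectation under an arbitrary law $P$ on $D^N$, and consider the conditional mutual information
$$
I=\max_s I(\xi^{s-1};\xi_{s+1:N}\mid\xi_s).
$$
We have $I=0$ for a Markov chain. For a hidden Markov model with $S$ hidden states, $I\leq\ln S$, however slowly it mixes. The next result is a counterpart, for constrained control, of the prediction bound of \cite{SKLV}. Averaged restarts of exponential weights were used in \cite{SV} for online learning with bounded recall.

\begin{proposition}\label{pr:dep}
For every $P$, a feasible problem has a simple CDDR of depth $\mu$ which is an $\epsilon$-solution with $\epsilon=1/\mu+\sqrt{I/(2\mu)}$. Conversely, if $\epsilon<1/(32\sqrt\mu)$, there is a feasible problem with $I\leq\ln2$ for which no CDDR of depth $\mu$ is an $\epsilon$-solution.
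\end{proposition}
{\bf Proof.} {\bf 1.} Let $x$ be optimal and $\gamma=\sqrt{8I/\mu}$. On a window $W$ use the decisions $\sum_\eta\pi_t(\eta)x_t(\eta,\xi_{s:t})$, where
$$
\pi_s(\eta)=P(\xi^{s-1}=\eta\mid\xi_s),\qquad \pi_{t+1}(\eta)\propto\pi_t(\eta)\exp\{-\gamma c_t(x_t(\eta,\xi_{s:t}))\}.
$$
(If $\xi_s$ has probability zero, $\pi_s$ is arbitrary.) Constraints \eqref{loc} hold, and the violation of \eqref{link} at stage $s$ is at most $r_s$. For $t>s$, \eqref{link} would hold if the previous decision were formed with $\pi_t$ instead of $\pi_{t-1}$.

Under the law proportional to $\pi\exp(-uf)$, the derivative in $u$ of the mean of a function is minus its covariance with $f$. This is at most $1/4$ in absolute value when both functions have oscillation at most one. So the violation at $t>s$ is at most $\gamma r_t/4$, and the average over shifts is $(1/\mu+\gamma/4)$-feasible.

Apply \eqref{hedge} with $Q=P(\xi^{s-1}=\cdot\mid\xi_{s:e})$ and take expectations. The expected cost on $W$ exceeds that of $x$ by at most $I/\gamma+\gamma|W|/8$. There is no excess if $s=1$, nor if $I=0$, since then $Q=\pi_t$ almost surely. There are $N-1$ windows with $s>1$. The average over shifts therefore costs at most $\Opt+N(I/(\gamma\mu)+\gamma/8)=\Opt+N\gamma/4$, and $\gamma/4=\sqrt{I/(2\mu)}$.

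{\bf 2.} Let $\alpha=1/(8\sqrt\mu)$. Draw a fair sign once and, given the sign, let $\zeta_t\in\{0,1\}$ be independent with mean $1/2\pm\alpha$. The decisions are $u_t,w_t\in[0,1]$, the linking constraints are $\pm(u_{t-1}-\zeta_t)\leq w_t$, and the stage cost is $w_t$. Taking for $u_t$ the majority of the observations gives $\Opt\leq N(1/2-\alpha)+o(N)$.

Let $P'$ be the law which draws $\zeta_t$ from $P(\cdot\mid\zeta_{t-\mu+1:t-1})$. Any $\mu$ consecutive disturbances have the same law under $P$ and $P'$, so a CDDR of depth $\mu$ has the same cost under both. If it is $\epsilon$-feasible, then for $t\geq2$
$$
\bE_{P'}w_t\geq\tfrac12-\bE\big|P(\zeta_t=1\mid\zeta_{t-\mu+1:t-1})-\tfrac12\big|-\epsilon=\tfrac12-\alpha\Delta-\epsilon.
$$
Here $\Delta$ is the total variation distance between the laws of $\zeta_{t-\mu+1:t-1}$ under the two signs. Pinsker's inequality gives $\Delta\leq\sqrt{8\mu}\,\alpha<1/2$. Since $\epsilon<\alpha/4$, the cost exceeds $\Opt+\epsilon N$ for large $N$. \qed

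\section{Fixed memory decision making: complexity}\label{sec:comp}
\subsection{The problem}
We return to Assumptions {\bf A.1-3}. An algorithm {\sl solves the problem to accuracy $\epsilon$} if it returns an $\epsilon$-solution or a correct claim that the problem is infeasible.

In our first model of computation, the algorithm knows all data except the sets $X_t(a)$, which it reaches through {\sl stage calls}. A call specifies $t$, $a$ and a convex polyhedral function, possibly taking the value $+\infty$. The oracle returns a minimizer of this function over $X_t(a)$, or reports that the minimum is $+\infty$. It adds linear inequalities, valid on $X_t(a)$, which certify the answer. The forward and backward steps of SDDP and of Nested Decomposition, including the generation of feasibility cuts, consist of such calls.

Let $\cC=\cC(N,m,d,\epsilon)$ be the least number of calls with which a randomized algorithm solves every problem of these sizes to accuracy $\epsilon$, with probability at least $2/3$, for every correct oracle.

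\begin{theorem}\label{th:high}
Let $\mu\geq2$ and $1/\mu<\epsilon<1/(\mu-1)$. There is $C=C(\epsilon)$ such that for $N\geq\mu$ and $m\geq C\ln^3d$,
$$
C^{-1}Nd^\mu\leq\cC\leq CNd^\mu\ln(md).
$$
The upper bound holds for all $m$, and is attained by a deterministic algorithm whose policies are simple CDDRs of depth $\mu$.
\end{theorem}

In the second model all data are given explicitly, and $L$ bounds the bit length of the data of one stage and one outcome. The Strong Exponential Time Hypothesis (SETH) \cite{IP} states that for every $\delta>0$ there is $w$ such that satisfiability of $w$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

\begin{theorem}\label{th:seth}
For fixed $\mu$ and $\epsilon$ as in Theorem \ref{th:high}, the problem can be solved to accuracy $\epsilon$ in time $Nd^\mu\,{\rm poly}(L,\ln d,\ln N)$. Under SETH, for no $\delta>0$ can this be done in time $d^{\mu-\delta}\,{\rm poly}(N,L)$. Nor can it be done in time $2^{(1-\delta)/\epsilon}\,{\rm poly}(N,L)$ when $d=2$ and $\epsilon$ is part of the input.
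\end{theorem}

\begin{theorem}\label{th:all}
Let $\Phi=\ln d+m\ln\big(1+\frac{\ln d}{m\epsilon}\big)$. There are absolute constants $c,C>0$ such that for all $m\geq4$, $d\geq2$, $0<\epsilon<1$ and $N\geq1/\epsilon$,
$$
cN\exp(c\Phi)\leq\cC\leq N\exp(C\Phi)\ln m .
$$
\end{theorem}
The last bound can be far below both $d^{1/\epsilon}$ and the size $\epsilon^{-m}$ of a grid. For $d=2$ and $m=\lceil1/(\epsilon\ln(1/\epsilon))\rceil$, both of these are at least $2^{1/\epsilon}$, whereas $\Phi=o(1/\epsilon)$ as $\epsilon\to0$.

\subsection{Processing the problem}
\begin{proposition}\label{pr:alg}
Let $\mu,q$ be positive integers and $0<\delta<1$. A deterministic algorithm solves the problem to accuracy $1/(\mu q)+2\delta$ with
$$
O(1)(N+\mu)\,q^md^\mu\,(\rho/\delta)^3\mu\ln(md)
$$
stage calls, where $\rho=\mu$ if $q=1$ and $\rho=N$ otherwise. For $q=1$ its policy is a simple CDDR of depth $\mu$.
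\end{proposition}
{\bf Proof.} {\bf 1. Normal form.} Let $Z_t(a)$ be the set of $(x,y,z)$ with $x\in X_t(a)$, $y,z\in[0,1]^m$ and
$$
A_tx+\ell_t+r_t\circ y\leq b_t(a),\qquad B_{t+1}x=\ell_{t+1}+r_{t+1}\circ z,
$$
where $\circ$ is the entrywise product. The first relation is omitted for $t=1$ and the second for $t=N$. The problem is equivalent to the one with constraints $(x_t,y_t,z_t)\in Z_t(\xi_t)$ and $z_{t-1}\leq y_t$. Relaxing the latter to $z_{t-1}\leq y_t+\epsilon\one$ gives an $\epsilon$-feasible policy. Minimizing a linear function over $Z_t(a)$ takes one call.

{\bf 2. A feasibility test.} Let $F_1,...,F_K$ be affine functions on a polytope $Z$, with $|F_i|\leq2\rho$. Put $T=\lceil8(\rho/\delta)^2\ln K\rceil$ and $\gamma=\sqrt{8\ln K/T}$, and let $\pi_1$ be uniform on $\{1,...,K\}$. At step $j\leq T$, find a minimizer $v_j$ of $\sum_i\pi_j(i)F_i$ on $Z$. If the minimum is positive or $Z$ is empty, the system $F_i\leq0$, $i\leq K$, has no solution in $Z$, and the test {\sl fails}. Otherwise update $\pi_j$ as in \eqref{hedge}, with $f_j(i)=1/2-F_i(v_j)/(4\rho)$.

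If the test never fails, then $\bE_{\pi_j}f_j\geq1/2$ for all $j$. By \eqref{hedge} with $Q$ a point mass, the average $\bar v$ of the $v_j$ satisfies $F_i(\bar v)\leq2\rho\sqrt{2\ln K/T}\leq\delta$ for all $i$.

{\bf 3. Backward recursion over windows.} Fix a shift and let $\Gamma=\{0,1/q,...,(q-1)/q\}^m$. Going backwards through the windows, we compute functions $V_W:\Gamma\to[0,+\infty]$. Let $V^+$ be the function of the window following $W$, with $V^+\equiv0$ if there is none. Let $\Gamma^+$ be the set where $V^+$ is finite. If it is empty, put $V_W\equiv+\infty$. Otherwise let $\underline V$ and $\overline V$ be the extreme values of $V^+$ on $\Gamma^+$.

For $g\in\Gamma$ and a level $\vartheta$, consider the following system. Its variables are a point of $Z_t(\xi_t)$ for each $t\in W$ and each $\xi_{s:t}$, and a probability vector $\lambda(\xi_{s:e})$ on $\Gamma^+$ for each $\xi_{s:e}$. Its constraints, imposed for all $\xi_{s:e}$, are
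\begin{equation}\label{sys}
\begin{array}{c}
g\leq y_s,\qquad z_{t-1}\leq y_t\ \ (s<t\leq e),\qquad z_e\leq\sum_{g'}\lambda_{g'}g'+q^{-1}\one,\\[4pt]
\cR\big[\sum_{t\in W}c_t(x_t)+\sum_{g'}\lambda_{g'}V^+(g')\big]\leq\vartheta.
\end{array}
\end{equation}
These are at most $4md^\mu$ affine inequalities. Apply the test to $\vartheta=\underline V+\delta,\,\underline V+2\delta,\ldots$, up to the first level which is at least $\overline V+|W|$. At the first level where it does not fail, put $V_W(g)=\vartheta-\delta$ and store $\bar v$ as the {\sl plan} for $(W,g)$. If it always fails, put $V_W(g)=+\infty$.

By induction, finite values of $V_W$ lie in $[0,N-s+1]$. For $q=1$ we have $\underline V=\overline V$. In both cases $\overline V+|W|-\underline V\leq\rho$, so the residuals are bounded by $2\rho$ and there are $O(\rho/\delta)$ levels. The domain of the variables is a direct product, so a linear minimization over it takes at most $2d^\mu$ calls. The $\mu$ shifts contain $N+\mu-1$ windows in all, which gives the announced count.

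{\bf 4. The recursion gives lower bounds.} Let $Q_W(z)$ be the optimal cost of stages $s,...,N$ under the initial constraint $z\leq y_s$. It is nondecreasing in $z$. We claim that $V_W\leq Q_W$ on $\Gamma$.

Assume this for the next window, whose function we denote by $Q^+$ (zero if there is none). Let $Q_W(g)$ be finite, and take a policy attaining it. For each $\xi_{s:e}$, let $\lambda$ be the point mass at a point $g'\in\Gamma$ with $g'\leq z_e\leq g'+q^{-1}\one$. Then $V^+(g')\leq Q^+(g')\leq Q^+(z_e)<\infty$. This choice satisfies the first line of \eqref{sys}, and the left-hand side $\vartheta_*$ of the second line satisfies
$$
\underline V\leq\vartheta_*\leq\min\{Q_W(g),\overline V+|W|\}.
$$
The test cannot fail at a level $\vartheta\geq\vartheta_*$, so $V_W(g)\leq\vartheta_*$, as claimed. For the first window we get $V_W(0)\leq\Opt$. If $V_W(0)=+\infty$, we correctly declare infeasibility.

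{\bf 5. The policy.} When $V_W(g)$ is finite, define a policy $\Pi(W,g)$ on stages $s,...,N$ recursively. It follows the plan for $(W,g)$ on $W$. Afterwards it uses the combination, with weights $\lambda_{g'}(\xi_{s:e})$, of the policies $\Pi(W^+,g')$ of the next window $W^+$.

Its points lie in the sets $Z_t(\xi_t)$ by convexity, and $z_{t-1}\leq y_t+\delta\one$ inside windows. Between windows,
$$
z_e\leq\sum_{g'}\lambda_{g'}g'+(q^{-1}+\delta)\one\leq y_{e+1}+(q^{-1}+2\delta)\one .
$$
The functional $\cR$ is convex and can be evaluated one window at a time. So by induction $\Pi(W,g)$ costs at most $V_W(g)$ plus $2\delta$ for each window it covers. Started from the first window and $g=0$, it costs at most $\Opt+2\delta N$.

Finally, average over the $\mu$ shifts. The term $q^{-1}$ occurs once for each link, so the result is a $(1/(\mu q)+2\delta)$-solution. For $q=1$ the grid is a single point, and decisions depend only on the disturbances of the current window. \qed

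\paragraph{Upper bounds in Theorems \ref{th:high} and \ref{th:seth}.} Take $q=1$ and $2\delta\leq\epsilon-1/\mu$. For the running time, round the residuals $F_i(v_j)$ down, term by term, and keep $O(\ln(md))$ binary digits of the residuals and the weights. A failure of the test still proves infeasibility, and the error $\delta$ grows by a constant factor only. Each call is then a linear program of size ${\rm poly}(L,\ln d)$. The objectives of all calls of one step are formed in one pass through the scenario tree of the window. \qed

\paragraph{Upper bound in Theorem \ref{th:all}.} We first reduce the horizon to $M=\lceil2/\epsilon\rceil$. For each of the at most $3N$ windows of length $M$, solve to accuracy $\epsilon/2$ the normal form restricted to that window. If one of these problems is infeasible, so is the original one. Otherwise concatenate the policies within each shift and average over the $M$ shifts. Since $z_{t-1}-y_t\leq\one$ always holds, the result is $(1/M+\epsilon/2)$-feasible. By \eqref{sumW} it costs at most $\Opt+\epsilon N/2$.

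To each short problem apply Proposition \ref{pr:alg} with $\delta=\epsilon/8$ and $\mu q\geq4/\epsilon$. Put $h=\epsilon^{-1}\ln d$.
\begin{itemize}
\item If $m\geq h$, take $q=1$ and $\mu=\lceil4/\epsilon\rceil$. Then $\mu\ln d\leq5h$ and $\Phi\geq h\ln2$.
\item If $m<h$, take $\mu=\lceil m/\ln d\rceil$ and $q=\lceil4h/m\rceil$. Then $\mu\ln d\leq m+\ln d$, $m\ln q\leq4\Phi$ and $\Phi\geq m\ln2$.
\end{itemize}
In both cases $q^md^\mu=\exp(O(\Phi))$ and $\mu\leq5/\epsilon$. The other factors are ${\rm poly}(1/\epsilon)\ln(md)$, and $\Phi\geq\ln d+\ln(1+h)\geq\ln(1/\epsilon)$. \qed

\subsection{Lower bounds}\label{sec:low}
All problems in this section have zero cost and $r_t=\one$. We write $[\,\cdot\,]$ for the indicator of a condition.

\paragraph{Accumulators.} Let $J$ be a finite set, $G$ a finite abelian group, and $\psi_{tj}:D\to G$ given maps, $t\leq k$, $j\in J$. Put $\sigma_j(\xi^t)=\sum_{s\leq t}\psi_{sj}(\xi_s)$. The {\sl accumulator} is the $k$-stage problem with decisions $x_t\in[0,1]^{J\times G}$ and constraints
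\begin{equation}\label{accu}
x_1(j,g)\geq[g=\psi_{1j}(\xi_1)],\qquad x_{t-1}(j,g)-x_t(j,g')\leq[g'\neq g+\psi_{tj}(\xi_t)]
\end{equation}
for all $j,g,g'$ and $2\leq t\leq k$. It has $|J||G|^2$ linking constraints per stage. The {\sl indicator policy} $x_t(j,g)=[g=\sigma_j(\xi^t)]$ is feasible. Conversely, summing \eqref{accu} along a trajectory shows that every $\epsilon$-feasible policy satisfies
\begin{equation}\label{signal}
x_k(j,\sigma_j(\xi^k))\geq\kappa:=1-(k-1)\epsilon\qquad\hbox{for all $j$ and $\xi^k$.}
\end{equation}
Thus a trace of all $k$ disturbances survives whenever $\epsilon<1/(k-1)$.

\paragraph{Proof of Theorem \ref{th:acc}(ii).} Take $k=\mu+1$, so that $\kappa>0$, and $d>1/\kappa$. Let $J$ be a singleton, $G={\mathbf Z}/d{\mathbf Z}$ and $\psi_t(a)=a$. Add the local constraint $\sum_gx_k(g)\leq1$, which the indicator policy satisfies.

Let $\xi^k$ be uniform. Any $\mu$ of its entries are independent of $\sigma(\xi^k)$. For an $\epsilon$-feasible CDDR of depth $\mu$, linearity and \eqref{signal} therefore give
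$$
\bE\,x_k(g)=\bE\{x_k(g)\mid\sigma(\xi^k)=g\}\geq\kappa.
$$
Summing over $g$ yields $1\geq d\kappa$, a contradiction. \qed

\begin{proposition}\label{pr:cut}
Consider a feasible $k$-stage problem with at most $m$ linking constraints per stage, and a finite family of half-spaces $H_\omega$. Suppose that adding any one of the local constraints $x_k\in H_\omega$ leaves no $\epsilon$-feasible policy. Suppose also that each point of $\bigcup_aX_k(a)$ violates at most a fraction $\varphi$ of them. Then $\cC\geq\lfloor N/k\rfloor/(3\varphi)$ for $N\geq k$.
\end{proposition}
{\bf Proof.} Concatenate $\lfloor N/k\rfloor$ unlinked copies of the problem, and pad with trivial stages and constraints. Fix an oracle for this feasible problem. Form a second problem by adding a uniformly random constraint $H_\omega$ to a uniformly random copy. An answer for the first problem remains correct for the second unless the returned point violates the new constraint. Let the second oracle repeat it whenever it remains correct.

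Run an algorithm with $T$ calls on both problems, with the same random bits. The runs differ with probability at most $T\varphi/\lfloor N/k\rfloor$. Infeasibility is declared with probability at most $1/3$ in the first run and at least $2/3$ in the second. Hence $T\varphi/\lfloor N/k\rfloor\geq1/3$. \qed

\paragraph{Lower bound in Theorem \ref{th:high}.} Take $k=\mu$, so that $\kappa>0$. Put $l=\lceil\log_2d\rceil$ and $n=\lceil4/\kappa\rceil$, and choose a prime $p$ between $n^2kl$ and $2n^2kl$. Assign to the outcomes $a$ distinct polynomials $f_a$ of degree less than $l$ with coefficients $0$ and $1$. Let $J=G=\bF_p$ and $\psi_{tj}(a)=j^{(t-1)l}f_a(j)$. There are $p^3\leq C\ln^3d$ linking constraints.

Distinct $\omega\in D^k$ give distinct polynomials $j\mapsto\sigma_j(\omega)$ of degree less than $kl$, so two of them agree at fewer than $kl$ points. Add the local constraints $\sum_gx_k(j,g)\leq1$, $j\in J$, and put
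$$
H_\omega=\Big\{x:\sum_jx(j,\sigma_j(\omega))\leq\kappa p/2\Big\}.
$$
By \eqref{signal}, an $\epsilon$-feasible policy leaves $H_\omega$ on the trajectory $\omega$. If a last-stage point $x$ were outside $n$ of these half-spaces, inclusion-exclusion would give
$$
p\geq\sum_{j,g}x(j,g)\geq n\kappa p/2-n^2kl/2\geq3p/2 .
$$
So Proposition \ref{pr:cut} applies with $\varphi=n/d^\mu$. \qed

\paragraph{Lower bounds in Theorem \ref{th:seth}.} We use the sparsification lemma \cite{IPZ}: for fixed $w$ and $\delta'>0$, a $w$-CNF formula in $\nu$ variables can be rewritten, in time $2^{\delta'\nu}{\rm poly}(\nu)$, as a disjunction of at most $2^{\delta'\nu}$ $w$-CNF formulas with $O(\nu)$ clauses each.

{\bf 1.} Take one such formula. Arrange its clauses, with repetitions, in an $n\times n$ array with $n=O(\sqrt\nu)$. Split the variables into $k$ groups of size at most $\lceil\nu/k\rceil$. Put $d=2^{\lceil\nu/k\rceil}$, and let $\xi_t$ encode an assignment to group $t$. Denote by $u^t_{il}(a)$ the number of literals of clause $(i,l)$ made true by the assignment $a$ to group $t$.

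Suppose that $\kappa>0$, and choose a prime $p\geq2wn/\kappa$ with $p=O(wn/\kappa)$. Let $\Lambda_1,...,\Lambda_n$ be the Lagrange polynomials of the points $1,...,n$ in $\bF_p$. Consider the accumulator with
$$
J=\bF_p,\qquad G=\bF_p^n,\qquad\psi_{tj}(a)=\Big(\sum_{i=1}^n\Lambda_i(j)u^t_{il}(a)\Big)_{l\leq n}.
$$
For $g\in G$ put $\chi(g)=\sum_{l=1}^n\prod_{v=1}^w(1-g_l/v)\in\bF_p$. Then $F_\xi(j)=\chi(\sigma_j(\xi^k))$ is a polynomial in $j$ of degree less than $wn$. For $i=1,...,n$, its value $F_\xi(i)$ is the number of false clauses in row $i$, modulo $p>n$. Thus $\xi^k$ satisfies the formula exactly when $F_\xi$ belongs to the set ${\cal F}$ of polynomials of degree less than $wn$ which vanish at $1,...,n$.

{\bf 2.} Add the local constraints
$$
\sum_{j\in\bF_p}\ \sum_{g:\,\chi(g)=F(j)}x_k(j,g)\leq wn,\qquad F\in{\cal F}.
$$
If the formula is unsatisfiable, every $F_\xi$ agrees with every $F\in{\cal F}$ at fewer than $wn$ points, so the indicator policy is feasible. If $\xi^k$ satisfies the formula, take $F=F_\xi$. By \eqref{signal}, the left-hand side is at least $\kappa p\geq2wn$ on this trajectory, so no policy is $\epsilon$-feasible. Solving the problem to accuracy $\epsilon$ therefore decides the formula. When $\kappa\geq1/\nu$, we have $L=p^{O(wn)}=2^{o(\nu)}$, and the data are written in time $d\,2^{o(\nu)}$.

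{\bf 3.} We may assume $\delta\leq1$. For fixed $\epsilon$ take $k=\mu$ and $\delta'=\delta/(2\mu)$. A running time $d^{\mu-\delta}{\rm poly}(N,L)$ would decide $w$-CNF formulas in time $2^{(1-\delta')\nu+o(\nu)}$ for every $w$, contradicting SETH. For $d=2$ take $k=\nu$ and $\epsilon=1/\nu$, so that $\kappa=1/\nu$, and $\delta'=\delta/2$. \qed

\paragraph{Lower bound in Theorem \ref{th:all}.} Proposition \ref{pr:cut} with $k=1$, $X_1(a)$ consisting of the $a$-th basis vector of $\bR^d$, and $H_\omega=\{x:x_\omega\leq0\}$ gives
\begin{equation}\label{triv}
\cC\geq Nd/3 .
\end{equation}
For the second term of $\Phi$ we store several bits in each state coordinate.

{\bf 1.} Put $l=\lfloor\log_2d\rfloor$ and $H=l/(64\epsilon)$. Let $R$ and $\beta$ be positive integers with
\begin{equation}\label{cond}
4R\leq m,\qquad R\beta4^\beta\leq H .
\end{equation}
We use $R$ registers of $\beta$ bits, with values in $\Omega=\{0,2^{-\beta},...,1-2^{-\beta}\}$. Put $\nu=R\beta$ and $k=\lceil\nu/l\rceil\leq N$. Let each of $k$ disturbances prescribe at most $l$ of the $\nu$ bits. The final content of register $i$ is then $U_i=\sum_t\Delta_{ti}(\xi_t)$ with $\Delta_{ti}\geq0$, and every $U\in\Omega^R$ occurs.

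For each register, dropping the index $i$, take decisions $u'_t,v'_t,u_t,v_t\in[0,1]$ with local constraints
$$
u_t=u'_t+\Delta_t(\xi_t),\qquad v_t=v'_t+2\Delta_t(\xi_t)u'_t+\Delta_t(\xi_t)^2,
$$
together with $u'_1=v'_1=0$ and $(u_k,v_k)\in\Conv\{(a,a^2):a\in\Omega\}$. The four linking inequalities express $u'_t=u_{t-1}$ and $v'_t=v_{t-1}$. The partial sums of the $\Delta_t$ and their squares form a feasible policy.

{\bf 2.} For $a\in\Omega$, consider the affine function of the last decision of register $i$
$$
E_i(a)=v_k-2au_k+a^2=(v_k-u_k^2)+(u_k-a)^2 .
$$
For $\omega\in\Omega^R$, let $H_\omega$ be given by $R^{-1}\sum_iE_i(\omega_i)\geq4^{-\beta}/16$.

The local constraints imply $v_t-u_t^2=v'_t-(u'_t)^2$. Under an $\epsilon$-feasible policy, each link changes this quantity by at most $3\epsilon$. Also $|u_k-U_i|\leq\min\{1,(k-1)\epsilon\}$. Hence, by \eqref{cond},
$$
E_i(U_i)\leq4(k-1)\epsilon<4\nu\epsilon/l\leq4^{-\beta}/16 .
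$$
So every $\epsilon$-feasible policy leaves $H_\omega$ on a trajectory with $U=\omega$.

Now fix a last-stage point. Let $\hat u_i\in\Omega$ be nearest to the value $u_k$ of register $i$. Since $v_k\geq u_k^2$, all $E_i(a)$ are nonnegative, and $E_i(a)\geq4^{-\beta}/4$ for $a\neq\hat u_i$. If the point is outside $H_\omega$, then $\omega$ and $\hat u$ differ in fewer than $R/4$ registers, hence in fewer than $\nu/4$ bits. By Hoeffding's inequality, the fraction of such $\omega$ is at most $\exp(-\nu/8)$. Since $k\leq\nu$, Proposition \ref{pr:cut} gives
\begin{equation}\label{reg}
\cC\geq N\exp(\nu/8)/(6\nu)\geq N\exp(\nu/16)/96 .
\end{equation}
By \eqref{triv}, the last bound also holds with $\nu=0$.

{\bf 3.} Let $R_0=\lfloor m/4\rfloor$. If $H\leq16R_0$, take $\beta=1$ and $R=\lfloor H/16\rfloor$. Otherwise take $R=R_0$ and $\beta=\lfloor\log_8(H/R_0)\rfloor$. In both cases \eqref{cond} holds and
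$$
\nu\geq\tfrac1{16}R_0\ln(1+H/R_0)-1 .
$$
The function $R_0\ln(1+H/R_0)$ is homogeneous of degree one and increasing in both arguments. As $R_0\geq m/8$ and $H\geq\ln d/(128\epsilon)$, we get $\nu\geq2^{-11}(\Phi-\ln d)-1$. The geometric mean of \eqref{triv} and \eqref{reg} completes the proof. \qed

\section{An application to hydro-thermal production planning}\label{sec:hydro}
\subsection{Problem description}
In the model of \cite{GJN} with $K$ reservoirs, the only linking constraints are the $K$ water balances. Their ranges $r_t$ are the usable capacities of the reservoirs. Suppose that the problem is feasible and that the inflows are independent or form a finite Markov chain. By Theorem \ref{th:acc} and the proof of Proposition \ref{pr:dep}, a CDDR of depth $\mu$ then costs no more than the optimal policy, provided that each reservoir receives an extra $1/\mu$ of its capacity per stage. This holds for all $K$ and $N$, without RCR.

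For autoregressive inflows, \eqref{long} applies to the water balances and the demand constraints. It gives violations $O(1/\mu)$ whenever the impulse response decays geometrically.

\subsection{One reservoir with Relatively Complete Recourse}
The rate $1/\mu$ is exact for the simplest instance of this model. Let $v_t,h_t,w_t\in[0,1]$ be the reservoir level, the hydroelectric generation and the thermal generation, with $v_0=0$. Let $\zeta_t$ be independent fair signs. We minimize $\bE\sum_tw_t$ subject to
$$
h_t\leq v_{t-1}-v_t+\tfrac12+\alpha\zeta_t,\qquad h_t+w_t\geq\tfrac12 .
$$
Denote by $\Opt_\mu$ the least cost of an exactly feasible CDDR of depth $\mu$.

\begin{proposition}
Let $\mu\geq4$ and $\alpha=1/\lceil4\sqrt\mu\rceil$, and let $N$ be a multiple of $\mu$. Then
$$
\frac{N}{40\mu}-1\leq\Opt_\mu-\Opt\leq\frac{4N}{\mu}.
$$
\end{proposition}
{\bf Proof.} The policy $v_t=h_t=0$, $w_t=1/2$ satisfies the hypothesis of Corollary \ref{cor} with $\theta=1/4$. This gives the upper bound.

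Summing the constraints shows that every feasible policy has $\sum_tw_t\geq\alpha\max\{0,-\sum_t\zeta_t\}$. Now draw $\zeta_1,...,\zeta_\mu$ at random and repeat them periodically. Any $\mu$ consecutive signs remain independent, so the expected cost of a CDDR of depth $\mu$ does not change. For $S=\zeta_1+...+\zeta_\mu$, H\"older's inequality and $\bE S^4\leq3\mu^2$ give $\bE|S|\geq\sqrt{\mu/3}$. Hence
$$
\Opt_\mu\geq\frac{N\alpha}{2\mu}\bE|S|\geq\frac{N\alpha}{4\sqrt\mu}.
$$

On the other hand, consider the feasible policy
$$
v_t=\min\{1,\max\{0,v_{t-1}+\alpha\zeta_t\}\},\qquad w_t=\alpha[v_{t-1}=0,\ \zeta_t=-1],\qquad h_t=\tfrac12-w_t .
$$
The uniform law on $\{0,\alpha,...,1\}$ is invariant for $v_t$, and under it the cost per stage is at most $\alpha^2/2$. Couple this stationary run with the run from $v_0=0$. The difference of their levels never increases, and it drops by $\alpha$ whenever the second run pays more. So $\Opt\leq N\alpha^2/2+1\leq N\alpha/(8\sqrt\mu)+1$. It remains to note that $\alpha\geq1/(5\sqrt\mu)$. \qed

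These results answer the question raised at the end of \cite{GJN}, whether decomposition can make large depths affordable. A rule with essentially the accuracy guaranteed by depth $\mu$ can indeed be computed from single-stage problems alone. In high dimension, however, no decomposition reaches this accuracy while avoiding the factor $d^\mu$. Our complexity lower bounds rely on constraints imposed on every trajectory without RCR. They do not cover expected cost minimization with complete recourse, where sampling can remove the dependence on $d$. The constants in the exponent of Theorem \ref{th:all} remain to be determined.

\end{document}
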